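# Shrinking in Maximum Flow Computations: Exact Conditions and Tight Bounds for Planar Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking a vertex set to a single vertex is a standard reduction for maximum flow instances. Liers and Pardella gave a sufficient condition for undirected graphs that consists of exponentially many inequalities. We consider a *window*, a connected vertex set together with its incident arcs, in a directed or undirected network. We determine exactly which of its subsets can be shrunk, whatever the rest of the network is. The condition involves only certain critical subsets of the $k$ boundary vertices, and none of them can be omitted in general. It can be checked in polynomial time if the critical sets have bounded VC-dimension, and it is strongly coNP-complete for two-layer grids.

Suppose that the window, without source and sink, is drawn in a disc with its boundary vertices on the circle. Every vertex may still be joined to source and sink. Then the window can be shrunk to $O(k^6)$ vertices, and no shrinking achieves a smaller exponent. For $n$ vertices and integer capacities, a given set is tested in time $O(n\log^3 n+k^2\log n)$, and a randomized algorithm finds the shrunk window in the same time.

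*Keywords:* maximum flow, minimum cut, subgraph shrinking, planar graph, mimicking network

## 1. Introduction

Many maximum flow instances from computer vision and statistical physics consist of a grid whose vertices are additionally joined to the source or to the sink. A natural way to reduce such an instance is to inspect a part of it and to merge vertices that a minimum cut never needs to separate.

A network is a directed graph $G=(V,A)$ with capacities $c\ge 0$, a source $s$ and a sink $t$. We assume that no arc enters $s$ or leaves $t$. An undirected edge is a pair of opposite arcs, of which those entering $s$ or leaving $t$ are dropped. We write $\delta^+(X)$ for the set of arcs leaving $X$. The maximum flow value is the minimum of $c(\delta^+(X))$ over all $X$ with $s\in X$ and $t\notin X$. *Shrinking* a set $Z$ identifies its vertices and yields the network $G/Z$.

Padberg and Rinaldi [17] introduced shrinking conditions for the minimum cut problem. Liers and Pardella [15, Theorem 4] transferred them to maximum flows in undirected graphs. Their condition is sufficient. It ranges over all subsets of $Z$ and all subsets of a set $Y$ of common neighbours of $Z$, and it is hard to verify already for $|Z|=2$. Sufficient criteria for related cut problems were given by Lange et al. [14] and by Deng et al. [6]. The region reduction of Kovtun and of Shekhovtsov and Hlaváč [20] finds the vertices of a region that can be merged into $s$ or $t$. It does not relate the remaining vertices to each other.

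A second line of work compresses networks with $k$ terminals while preserving all minimum cuts between terminal sets. Hagerup et al. [10] merge vertices that lie on the same side of all these cuts, which leaves at most $2^{2^k}$ vertices. Doubly exponential size is unavoidable for shrinking in general graphs [11]. For undirected graphs, Krauthgamer and Rika [13] showed that it suffices to consider cuts with two connected sides. For undirected planar graphs with all terminals on one face they obtained $O(k^4)$ vertices by shrinking, and $O(k^2)$ vertices are possible with other operations [9]. Chen and Tan [4] realize the terminal distances of a directed one-face planar graph in a newly constructed graph with $O(k^6)$ vertices. These planar bounds do not cover the instances above, since the arcs at source and sink destroy planarity.

Three questions arise. Which sets can be shrunk on the basis of local information? When can this be decided efficiently? How much of the graph can remain? For a window with $n$ vertices, $k$ of them on its boundary, we prove the following.

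- We give a necessary and sufficient condition that contains [15, Theorem 4]. It holds for directed graphs, needs no common neighbours, and comes with a procedure for recovering flows. Only *critical* subsets of the boundary are tested, and each of them is needed for some capacities (Theorem 3).
- The test takes polynomial time if the critical sets have bounded VC-dimension, in particular on a fixed surface (Theorem 5 and Lemma 6). For two-layer grids it is strongly coNP-complete (Theorem 7).
- Call the window *planar* if, without $s$ and $t$, it is drawn in a disc with its boundary on the circle. The number of vertices left by shrinking a planar window is $\Theta(k^6)$ in the worst case, also for undirected graphs (Theorems 8 and 9). To our knowledge, no polynomial bound was known in the presence of source and sink arcs.
- For planar windows with integer capacities, the exact test takes time $O(n\log^3 n+k^2\log n)$. A randomized algorithm computes the shrunk window in the same time (Theorem 11).

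Section 2 presents the condition and its complexity. Section 3 bounds the size of shrunk planar windows, and Section 4 describes the algorithm. We conclude in Section 5.

## 2. Exact Preprocessing of Maximum Flow Instances

### 2.1. Windows

Let $U\subseteq V\setminus\{s,t\}$ be a set of at least two *inner* vertices. The *window* $H$ consists of all arcs with an end in $U$. Its *boundary* $B$ is the set of vertices outside $U\cup\{s,t\}$ that are adjacent to $U$. Put $k=|B|$ and $n=|U|+|B|$.

The *base graph* $\Gamma$ is the simple undirected graph on $U\cup B$ underlying $H-\{s,t\}$. Connectivity, components and the neighbourhood $N(\cdot)$ refer to $\Gamma$. We assume that $U$ is connected, which can be arranged with arcs of capacity zero. A *host* is any network that has $H$ as a window. A set $Z\subseteq U$ is *shrinkable* if $G$ and $G/Z$ have the same maximum flow value for every host $G$.

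For $T\subseteq B$ and $W\subseteq U$, let $\operatorname{cut}(T,W)$ be the capacity of the arcs of $H$ leaving $\{s\}\cup T\cup W$. Put
$$\kappa(T)=\min_{W\subseteq U}\operatorname{cut}(T,W).$$
By submodularity there is a smallest minimizer $S^-(T)$ and a largest minimizer $S^+(T)$. One maximum flow computation yields both. The following standard reparametrization lets us use directed arcs in all examples.

**Observation 1.** *Every window can be made undirected without changing its base graph or its minimizers.*

Indeed, if $x$ is the incidence vector of the source side, an arc $(p,q)$ of capacity $a$ contributes
$$a\,x_p(1-x_q)=\tfrac a2|x_p-x_q|+\tfrac a2x_p+\tfrac a2(1-x_q)-\tfrac a2 .$$
We replace it by edges $pq$, $pt$ and $sq$ of capacity $a/2$. The edges $bt$ and $sb$ with $b\in B$ are omitted, as they only add a term depending on $T$.

### 2.2. Critical Sets

The first lemma is a directed form of a familiar uncrossing argument (compare [13]).

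**Lemma 1.** *Let $S$ be either $S^-$ or $S^+$, and let $T,T'\subseteq B$. Every component of $S(T)\setminus S(T')$ has a neighbour in $T\setminus T'$. In particular, $T\subseteq T'$ implies $S(T)\subseteq S(T')$.*

PROOF (LEMMA 1). Let $X=\{s\}\cup T\cup S(T)$ and $X'=\{s\}\cup T'\cup S(T')$. Suppose that a component $K$ has no neighbour in $T\setminus T'$. Then no arc joins $K$ to the rest of $X\setminus X'$.

Move $K$ from $X$ to $X'$ and consider the sum of the two cut capacities. Arcs between $K$ and a vertex in both sets, or in neither set, contribute as much as before. Arcs between $K$ and $X'\setminus X$ contribute nothing afterwards. So the sum does not increase. Hence $S(T)\setminus K$ is a minimizer for $T$, and $S(T')\cup K$ is a minimizer for $T'$. The former is impossible for $S=S^-$ and the latter for $S=S^+$. □

We call $T\subseteq B$ *critical* if $U$ has a partition into two nonempty connected sets $C$ and $D$ with $T\subseteq N(C)$ and $B\setminus T\subseteq N(D)$. This depends on $\Gamma$ only. The notion is related to the elementary cuts of [13]. The difference is that $s$ and $t$ do not count for connectivity. They may be adjacent to everything, and a minimum cut may therefore split $\Gamma$ into arbitrarily many pieces.

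**Lemma 2.** *Let $S$ be either $S^-$ or $S^+$, and let $u,v\in U$. If $u\in S^-(T)$ and $v\notin S(T)$ for some $T\subseteq B$, then the same holds for some critical set.*

PROOF (LEMMA 2). Let $C_0$ be the component of $S^-(T)$ containing $u$. Let $D_0$ be the component of $U\setminus S(T)$ containing $v$. These sets are disjoint. As $U$ is connected, they can be grown into a partition of $U$ into connected sets $C\supseteq C_0$ and $D\supseteq D_0$. Put
$$T'=(T\cap N(C))\cup(B\setminus N(D)).$$
Every boundary vertex has a neighbour in $C$ or in $D$, so $T'$ is critical. Moreover, $T\setminus T'$ has no neighbour in $C$, and $T'\setminus T$ has no neighbour in $D$.

If $u\notin S^-(T')$, then the component of $S^-(T)\setminus S^-(T')$ containing $u$ lies in $C_0$. This contradicts Lemma 1. If $v\in S(T')$, then the component of $S(T')\setminus S(T)$ containing $v$ lies in $D_0$, which again contradicts Lemma 1. □

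### 2.3. Shrinking Subgraphs

**Theorem 3.** *Let $H$ be a directed or undirected window and let $Z\subseteq U$.*

*(a) $Z$ is shrinkable if and only if every critical set $T$ satisfies*
$$Z\cap S^-(T)=\emptyset\quad\text{or}\quad Z\subseteq S^+(T).\tag{1}$$

*(b) Let $Z$ be shrinkable and let $G$ be a host. Any feasible flow in $G/Z$ can be turned into a feasible flow in $G$ of at least the same value. This takes one maximum flow computation in $H$, with at most $k$ added arcs, and one flow decomposition.*

*(c) For every base graph and every critical set $T$, there are capacities and a pair $Z$ of adjacent inner vertices such that (1) fails for $T$ and holds for all other subsets of $B$.*

PROOF (THEOREM 3). **(a)** Suppose that (1) holds for all critical sets. By Lemma 2 with $S=S^+$, it holds for all $T\subseteq B$. Thus one of $S^-(T)$ and $S^+(T)$ does not split $Z$, and shrinking $Z$ does not change $\kappa$. The minimum cut value of a host is $\min_T(\kappa(T)+e(T))$, where $e(T)$ depends only on the arcs outside $H$. Hence this value does not change either.

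Conversely, if (1) fails for $T$, then every minimizer for $T$ splits $Z$. Add arcs $(s,b)$ for $b\in T$ and $(b,t)$ for $b\in B\setminus T$, all of very large capacity. This host has maximum flow value $\kappa(T)$, and shrinking $Z$ increases it.

**(b)** Let $g$ be the given flow and $F$ its value. Let $\sigma$ be the amount it sends on arcs from $s$ to $U$, and let $\varphi_b$ be its net flow from $b\in B$ into the window. Form a host $H^\varphi$ by adding to $H$ an arc $(s,b)$ of capacity $\varphi_b$ if $\varphi_b>0$, and an arc $(b,t)$ of capacity $-\varphi_b$ if $\varphi_b<0$. Let $\Phi$ be the sum of the positive $\varphi_b$. Then $g$ induces a flow of value $\sigma+\Phi$ in $H^\varphi/Z$. So a maximum flow $g'$ in $H^\varphi$ has value at least $\sigma+\Phi$.

Use $g'$ on the arcs of $H$ and $g$ on all other arcs of $G$. This respects the capacities. Vertices with $\varphi_b>0$ may have an excess, vertices with $\varphi_b<0$ may have a deficit, and conservation holds elsewhere. The total excess is $\Delta=\Phi-\sum_b g'(s,b)$, summed over the added arcs. As $g'$ sends at least $\sigma+\Delta$ on arcs from $s$ to $U$, at least $F+\Delta$ units now leave $s$. Decompose into paths and cycles. The paths from $s$ that end at vertices with excess carry at most $\Delta$. So the $s$-$t$ paths form the required flow.

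**(c)** Let $C,D$ witness that $T$ is critical, and let $Z=\{u,v\}$ with $u\in C$ and $v\in D$ adjacent. Assign capacities as follows.

- The arc $(v,u)$, and both arcs of each edge inside $C$ or inside $D$, get a very large capacity.
- The arcs $(s,u)$ and $(v,t)$ get capacity 1.
- For each $b\in T$, one arc from $C$ to $b$ gets capacity 2. For each $b\in B\setminus T$, one arc from $b$ to $D$ gets capacity 2.

All other capacities are zero. For $T'\subseteq B$ put $\alpha=|T\setminus T'|$ and $\beta=|T'\setminus T|$. The only possible minimizers for $T'$ are $\emptyset$, $C$ and $U$, with values $1+2\beta$, $2\alpha+2\beta$ and $2\alpha+1$. The set $C$ is the unique minimizer if $\alpha=\beta=0$, and it is no minimizer otherwise. □

We now derive the condition of [15, Theorem 4]. There the graph is undirected, and $Y$ is a set of common neighbours of $Z$. For each nonempty $W\subsetneq Z$ and each $Y_0\subseteq Y$, one of the following is required:

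- at least half of the capacity leaving $W$ goes to $Y_0\cup(Z\setminus W)$;
- at least half of the capacity leaving $Z\setminus W$ goes to $(Y\setminus Y_0)\cup W$.

Take $U=Z$ and suppose that (1) fails for $T$. Choose $W=S^-(T)$ and $Y_0=Y\setminus(T\cup\{s\})$. In the first case $\emptyset$ is a minimizer for $T$, and in the second case $Z$ is. Either way (1) holds, a contradiction. Thus their condition implies ours for the smallest possible window. Theorem 3 may also be applied with any larger window.

Following [10], we put two inner vertices into the same *class* if each $S^-(T)$ contains both or neither of them.

**Corollary 4.** *The classes are determined by the sets $S^-(T)$ with $T$ critical. All classes can be shrunk simultaneously in every host, and flows are recovered as in Theorem 3(b). If each critical set has a unique minimizer, then a set is shrinkable if and only if it lies in one class.*

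PROOF (COROLLARY 4). The first claim is Lemma 2 with $S=S^-$. Every $S^-(T)$ is a union of classes, so shrinking them preserves $\kappa$. The proof of Theorem 3(b) uses nothing else. The last claim follows from Theorem 3(a). □

### 2.4. Complexity of the Condition

A family of sets *shatters* a set $R$ if every subset of $R$ is the intersection of $R$ with a member of the family. Its *VC-dimension* is the largest size of a shattered set. By Sauer's lemma [19], a family of VC-dimension at most $d$ on $m$ points has at most $\sum_{j\le d}\binom mj$ members.

**Theorem 5.** *For fixed $d$, shrinkability can be decided, and the classes computed, in polynomial time for all windows whose critical sets have VC-dimension at most $d$.*

PROOF (THEOREM 5). It suffices to list polynomially many sets that include all critical ones. Let $R\subseteq B$ with $|R|=d+1$. Call $P\subseteq R$ *admissible for $R$* if $P=T\cap R$ for some critical $T$. As in the proof of Lemma 2, this holds exactly if $U$ contains disjoint nonempty connected sets $C_0,D_0$ with $P\subseteq N(C_0)$ and $R\setminus P\subseteq N(D_0)$.

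To decide this, try all choices of one vertex for each of the two sets and one neighbour for each vertex of $R$. It remains to find disjoint connected subgraphs containing a bounded number of prescribed vertices. This takes polynomial time [18].

Write $B=\{b_1,\dots,b_k\}$. Let $\mathcal F_j$ consist of all $T\subseteq\{b_1,\dots,b_j\}$ such that $T\cap R$ is admissible for every $(d+1)$-subset $R$ of $\{b_1,\dots,b_j\}$. This family shatters no such $R$, so it has $O(k^d)$ members. We obtain $\mathcal F_{j+1}$ by testing the two extensions of each member of $\mathcal F_j$. Finally, $\mathcal F_k$ contains all critical sets. □

Consider any family of base graphs that is closed under deleting boundary vertices. Either Theorem 5 applies to it for some $d$, or for every $k$ it has a member in which all $2^k$ subsets are critical. In the latter case no subset can be omitted, by Theorem 3(c).

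For embedded graphs the critical sets can be listed directly. Similar counting arguments appear in [13] and [2].

**Lemma 6.** *Let $\Gamma$ be drawn on a surface of Euler genus $g$ with $h$ boundary circles, with $B$ on these circles. Let $T$ be critical. Along the circles, membership in $T$ changes at most $2(g+h)$ times. Hence there are at most $2^h\sum_{j\le 2(g+h)}\binom kj$ critical sets.*

PROOF (LEMMA 6). Let $C,D$ witness that $T$ is critical, and contract each of them to a vertex. Suppose that membership changes on $h'\ge1$ circles, and $2m_i$ times on the $i$-th of them. Close all circles by discs and place a vertex $z_i$ in the $i$-th disc. Choose one boundary vertex from each of the $2m_i$ runs on that circle. Through this vertex, join $z_i$ to $C$ if the run lies in $T$, and to $D$ otherwise.

The new edges form a connected bipartite multigraph with $2+h'$ vertices and $E=2\sum m_i$ edges. Consecutive edges at $z_i$ have different ends, so every facial walk has length at least four. Euler's formula gives $2+h'-E+E/2\ge 2-g$, that is $E\le 2(g+h')$. Finally, $T$ is determined by the positions of the changes and one bit for each circle. □

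The hardness proof of [15] uses PARTITION and hence large numbers. The exact test is hard even with small capacities on two grid layers.

**Theorem 7.** *Deciding whether two adjacent inner vertices form a shrinkable set is coNP-complete. This remains true for undirected windows with polynomially bounded integer capacities in which $U$ is a box of height two in the cubic grid. Under the Strong Exponential Time Hypothesis, general windows admit no test with running time $(2-\varepsilon)^k$ times a polynomial in the input size, for any $\varepsilon>0$.*

PROOF (THEOREM 7). A set $T$ violating (1) certifies a negative answer. For hardness, consider an instance of HITTING SET with sets $F_1,\dots,F_m\subseteq\{1,\dots,p\}$ and bound $K\le p$. Take boundary vertices $b_1,\dots,b_p$, identified with the elements, and inner vertices $x_1,\dots,x_p,e_1,\dots,e_m,u,v$. The arcs are as follows, where $M$ exceeds the sum of all other capacities.

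| arcs | capacity |
|---|---|
| $(b_i,x_i)$, $(x_i,b_i)$, $(v,u)$ | $M$ |
| $(x_i,e_j)$ for $i\in F_j$ | $6$ |
| $(e_j,t)$ | $3$ |
| $(u,e_j)$, $(x_i,v)$ | $2$ |
| $(s,u)$ | $1$ |
| $(v,t)$ | $2K+1$ |

Fix $T$ and let $a$ be the number of sets missed by $T$. In a minimizer $W$, each $x_i$ follows $b_i$. If $F_j$ is hit, the arcs at $e_j$ contribute 3. Otherwise they contribute 2 if $u\in W$, and 0 if $u\notin W$. Up to a common constant, the three possibilities $W\cap\{u,v\}=\emptyset,\{u\},\{u,v\}$ therefore cost
$$1+2|T|,\qquad 2a+2|T|,\qquad 2a+2K+1 .$$
The middle value is the strict minimum exactly if $a=0$ and $|T|\le K$. So $\{u,v\}$ is shrinkable if and only if there is no hitting set of size at most $K$. Since $k=p$, the last claim follows from the corresponding lower bound $(2-\varepsilon)^p$ for HITTING SET [5].

For the grid, number the inner vertices $1,\dots,r$ and take an $r\times r\times2$ box. Represent vertex $y$ by row $y$ of the first layer and column $y$ of the second, joined at position $(y,y)$. All these edges get capacity $M$ in both directions. Place an arc $(y,y')$ on the vertical edge at position $(y,y')$. Attach the source and sink arcs of $y$ to its row, and attach $b_i$ to the end of the row of $x_i$. All other capacities are zero.

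No minimizer splits the representation of a vertex. The pair to be tested is the vertical edge at position $(v,u)$. Now apply Observation 1 and double all capacities. □

## 3. Preprocessing Makes Planar Windows Small

From now on $H$ is *planar*: $\Gamma$ is drawn in a closed disc with exactly $B$ on the circle. There is no restriction on the arcs at $s$ and $t$. Rectangular blocks of two-dimensional grid instances are examples. An *interval* is a set of consecutive boundary vertices, including $\emptyset$ and $B$. There are at most $k(k-1)+2$ intervals. By Lemma 6, every critical set is an interval.

The next proof excludes an alternating pattern of the kind known from pseudo-disc hypergraphs [1].

**Theorem 8.** *A planar window has at most $\sum_{j\le3}\binom{k(k-1)+2}{j}=O(k^6)$ classes.*

PROOF (THEOREM 8). Associate with $v\in U$ the set of intervals $I$ with $v\in S^-(I)$. By Corollary 4, these sets correspond to the classes. By Sauer's lemma, it suffices to show that they shatter no four intervals.

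Suppose that $I_1,\dots,I_4$ are shattered. By the monotonicity in Lemma 1, none of them contains another. So they are nonempty and proper, and their clockwise first vertices $l_1,\dots,l_4$ are distinct. Number them so that $l_1,\dots,l_4$ are in clockwise order, with indices taken modulo 4. Then
$$I_i\setminus I_{i+1}\subseteq[\,l_i,l_{i+1}).\tag{2}$$
Indeed, if $I_i$ reaches $l_{i+1}$, then $I_{i+1}$ covers the remainder of $I_i$, because $I_{i+1}\not\subseteq I_i$.

Put $X_i=I_i\cup S^-(I_i)$. By shattering, some inner vertex $u$ lies in $X_1$ and $X_3$ only, and some inner vertex $v$ lies in $X_2$ and $X_4$ only. Lemma 1 yields a path $Q_i$ inside $X_i\setminus X_{i+1}$ that ends at a vertex $b_i\in I_i\setminus I_{i+1}$. It starts at $u$ for odd $i$ and at $v$ for even $i$.

The path $Q_i$ avoids $X_{i+1}$, whereas $Q_{i+1}$ lies in $X_{i+1}$. Therefore $Q_1\cup Q_3$ is disjoint from $Q_2\cup Q_4$. The former connects $b_1$ with $b_3$, and the latter connects $b_2$ with $b_4$. By (2), the vertices $b_1,b_2,b_3,b_4$ lie on the circle in this order. This is impossible in a disc. □

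The bound $O(k^4)$ of [13] does not extend to our setting.

**Theorem 9.** *For every $q\ge2$ there is an undirected planar window with $k=4q$ that has $\binom q2^2(q^2+1)$ inner vertices of which no two lie in a common shrinkable set. Hence every sequence of shrinking operations that is valid in all hosts leaves $\Omega(k^6)$ vertices.*

PROOF (THEOREM 9). By Observation 1, a directed window suffices. We build it as the dual of two families of curves in the rectangle $[0,1]\times[-3,4]$.

*The curves.* Choose generic $\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q\in(0,1)$. The first family consists of the $q^2$ segments $\ell_{ij}(x)=(1-x)\alpha_i+x\beta_j$, oriented eastwards. They have $\binom q2^2$ crossings with $0<x<1$. Each crossing is the leftmost point of a different cell of their arrangement. In each of these cells choose a short horizontal *probe* segment. Choose the probes so that their projections to the $x$-axis are disjoint and contain no abscissa of a crossing.

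Let $w(x)=2$ outside these projections. On each projection, let $w$ fall linearly to $-2$ at the midpoint and rise linearly back to $2$. The second family consists of the curves $\ell_{ij}+w$, oriented westwards. The nonzero slopes of $w$ exceed 8 in absolute value, so any two curves meet in finitely many points.

Along the first half of a probe, the curves of the second family pass from above to below, one at a time. So each probe contains $q^2+1$ points, lying on no curve, that are pairwise separated by curves of the second family. Points on different probes are separated by the first family. Altogether we obtain $\binom q2^2(q^2+1)$ points, any two of which are separated by a curve.

*The lengths.* Let $\Lambda$ be the plane graph formed by all curves, with vertices at their endpoints and intersections. Let $\delta$ be the smallest horizontal extent of an edge, and put $L=1/\delta$. Consider an edge of horizontal extent $\xi$ on $\ell_{ij}$ or on $\ell_{ij}+w$. In the direction of its curve, its length is $L\xi$ plus the Euclidean length of the corresponding piece of $\ell_{ij}$. In the opposite direction, its length is $M=L+3$.

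Each curve $\gamma$ has length less than $L+\sqrt2$. We claim that it is the unique shortest path between its endpoints. A path traversing an edge backwards is longer. A path using a forward edge of the other family travels at least $1+2\delta$ horizontally, so its length is at least $L+2$. A forward path within the family of $\gamma$ has length $L$ plus the Euclidean length of a polygonal path in the unshifted arrangement. Only the straight segment minimizes this.

*The window.* The inner vertices are the regions into which $\Lambda$ cuts the rectangle. For each edge of $\Lambda$ and each of its directions, there is an arc from the region on the left to the region on the right. Its capacity is the length in that direction. The $4q$ endpoints of the curves divide the boundary of the rectangle into $4q$ gaps. Each gap gets a boundary vertex, joined to the adjacent region by arcs of capacity $M$ in both directions. This window is planar.

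Let $I$ be the set of gaps, and $W_\gamma$ the set of regions, to the left of a curve $\gamma$. Then $\operatorname{cut}(I,W_\gamma)$ is the length of $\gamma$. Any minimizer $W$ for $I$ has value below $M$, so it agrees with $I$ at all gaps. Orient the edges of $\Lambda$ that bound $W$ so that $W$ is on their left. Indegree and outdegree then agree at every vertex, except that $\gamma$'s start has one more outgoing edge and its end has one more incoming edge. So these edges contain a path between the endpoints of $\gamma$. As all lengths are positive, they are exactly the edges of $\gamma$.

Thus $S^-(I)=S^+(I)=W_\gamma$. By the proof of Theorem 3(a), regions separated by a curve lie in no common shrinkable set. The regions containing the chosen points are as required. □

## 4. Shrinking Algorithm for Planar Windows

Corollary 4 already gives the classes of a planar window after $O(k^2)$ maximum flow computations. We now reduce this to three such computations and one pass through the dual graph. Capacities are integers, and arithmetic operations have unit cost. We use the following results.

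- A maximum flow in a planar digraph with arbitrarily many sources and sinks can be computed in time $O(n\log^3n)$ [3].
- Given supplies $d$ with sum zero, a flow with these net outflows exists if and only if $d(X)\le c(\delta^+(X))$ for all $X$ [8].
- In a plane digraph with nonnegative lengths, Klein's algorithm [12] passes through shortest path trees rooted at all vertices of one face. It makes $O(n)$ edge exchanges in total time $O(n\log n)$. See [7] for the treatment of ties.

### 4.1. Removing Source and Sink

Put $S_0=S^-(\emptyset)$, $S_1=S^-(B)$ and $U'=S_1\setminus S_0$. By Lemma 1, we have $S_0\subseteq S^-(T)\subseteq S_1$ for all $T$. Fixing the vertices outside $U'$ in this way is the region reduction of [20]. We show that afterwards all source and sink arcs can be saturated at once. They can then be absorbed into residual capacities, in the manner of Miller and Naor [16]. Below, $\delta^+_\Gamma$ refers to arcs between vertices of $\Gamma$ only.

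**Lemma 10.** *In time $O(n\log^3n)$ one can compute $S_0$, $S_1$, capacities $r\ge0$ on both directions of the edges of $\Gamma$, and numbers $\mu_0$ and $\mu_b$ for $b\in B$, such that for all $T\subseteq B$ and $W\subseteq U$*
$$\operatorname{cut}\bigl(T,S_0\cup(W\cap U')\bigr)=r\bigl(\delta^+_\Gamma(T\cup W)\bigr)+\mu_0+\sum_{b\in T}\mu_b .\tag{3}$$

PROOF (LEMMA 10). Replace each arc at $s$ or $t$ by an arc to a private pendant source or sink. Then two planar flow computations give $S_0$ and $S_1$.

For $v\in U'$, add the capacity from $S_0$ to $v$ to the arc $(s,v)$. Likewise add the capacity from $v$ to $U\setminus S_1$ to the arc $(v,t)$. Then set the capacity of every arc incident to $U\setminus U'$ to zero. Call the new capacities $c'$ and the new cut function $\operatorname{cut}'$. The left side of (3) differs from $\operatorname{cut}'(T,W)$ by an affine function of the incidence vector of $T$. In particular, $W=\emptyset$ minimizes $\operatorname{cut}'(\emptyset,W)$, and $W=U$ minimizes $\operatorname{cut}'(B,W)$.

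With $d_v=c'(s,v)-c'(v,t)$ we have
$$\operatorname{cut}'(T,W)=\operatorname{cut}'(\emptyset,\emptyset)-d(W)+c'\bigl(\delta^+_\Gamma(T\cup W)\bigr).\tag{4}$$
The two minimality statements therefore say that, for all $W\subseteq U$,
$$d(W)\le c'(\delta^+_\Gamma(W))\qquad\text{and}\qquad d(W)-d(U)\le c'(\delta^+_\Gamma(B\cup W)).$$
These are the conditions of [8] for $\Gamma$ with $B$ identified to one vertex of supply $-d(U)$. That graph is planar. So a third planar flow computation finds a flow $f\le c'$ on $\Gamma$ with net outflow $d_v$ at every $v\in U$.

Put $r(p,q)=c'(p,q)-f(p,q)+f(q,p)\ge0$, and let $\nu_b$ be the net outflow of $f$ at $b\in B$. Then
$$r(\delta^+_\Gamma(T\cup W))=c'(\delta^+_\Gamma(T\cup W))-d(W)-\nu(T).$$
Substituting this into (4) gives (3). □

### 4.2. Testing Sets and Computing the Classes

Lemma 10 settles the intervals $\emptyset$ and $B$, so let $k\ge2$. The boundary vertices divide the circle into $k$ gaps. Since $U$ is connected, the gaps lie in $k$ different faces of $\Gamma$ within the disc. Form the dual graph on the faces within the disc. Crossing an edge $pq$ with $p$ on the left has length $r(p,q)$. The $k$ gap faces lie on the outer face of this dual graph.

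Let $I$ be a nonempty proper interval. A simple dual path between the two gaps at the ends of $I$, suitably directed, has a set $I\cup W$ on its left. Its length is $r(\delta^+_\Gamma(I\cup W))$. Conversely, for any $W$, the dual of the boundary of $I\cup W$ contains such a path, by the degree argument in the proof of Theorem 9. Hence (3) gives
$$\kappa(I)=\operatorname{dist}(I)+\mu_0+\sum_{b\in I}\mu_b,\tag{5}$$
where $\operatorname{dist}(I)$ is the directed distance between the two gap faces. Moreover, every shortest simple path yields a minimizer $S_0\cup(W\cap U')$.

**Algorithm 1: Shrinking a planar window**

1. Multiply all capacities by $n+1$, and add 1 to the capacity of $(v,t)$ for every $v\in U$.
2. Apply Lemma 10. Give every dual edge the zero word of $\lceil3\log_2n\rceil$ bits.
3. Run Klein's algorithm on the dual graph. Whenever the root is the first gap face of a nonempty proper interval $I$, draw a random word $\rho_I$. Add it bitwise modulo 2 to all edges of the tree path to the other gap face of $I$.
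4. Label each vertex with the sum of the words along a path in a fixed spanning tree of $\Gamma$ from its root to that vertex.
5. Return $S_0$, $U\setminus S_1$, and the groups of equally labelled vertices of $U'$, omitting empty sets.

**Theorem 11.** *Let $H$ be a planar window with integer capacities.*

*(a) Whether a given set $Z\subseteq U$ is shrinkable can be decided deterministically in time $O(n\log^3n+k^2\log n)$.*

*(b) Algorithm 1 runs in the same time and returns the classes with probability at least $1-1/n$.*

PROOF (THEOREM 11). Maintain Klein's trees as dynamic trees [21]. An edge exchange, a distance query and an update along a tree path then take amortized time $O(\log n)$ each. With Lemma 10, equation (5) and prefix sums of the $\mu_b$, we obtain $\kappa(I)$ for all intervals within the stated time.

**(a)** Compute these values three times: for $H$, for $H$ with the capacity of $(v,t)$ raised by 1 for all $v\in Z$, and for $H$ with the capacity of $(s,v)$ raised by 1 for all $v\in Z$. The first modification increases $\kappa(I)$ exactly if every minimizer meets $Z$, that is if $Z\cap S^-(I)\ne\emptyset$. The second increases $\kappa(I)$ exactly if $Z\not\subseteq S^+(I)$. So $Z$ is shrinkable if and only if no interval has its value increased by both modifications.

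**(b)** After Step 1, the original set $S^-(T)$ is the unique minimizer for every $T$. So within $U'$, the tree path for $I$ has exactly the vertices of $S^-(I)$ on its left. The word of an edge of $\Gamma$ is the sum of the $\rho_I$ whose paths separate its ends. Hence the labels of $v,v'\in U'$ differ by the sum of those $\rho_I$ for which $S^-(I)$ contains exactly one of $v$ and $v'$.

By Corollary 4, this sum is empty if $v$ and $v'$ are in the same class. Otherwise it is uniformly distributed and vanishes with probability at most $n^{-3}$. The sets $S_0$ and $U\setminus S_1$ are classes if they are nonempty. A union bound over all pairs gives the error probability. Step 3 makes $O(k^2)$ path updates, and Steps 4 and 5 take time $O(n\log n)$. □

For a square block of a two-dimensional grid we have $k^2=O(n)$. The exact test and Algorithm 1 then take time $O(n\log^3n)$. For such blocks the size bound of Theorem 8 gives no information. It concerns planar windows whose interior is large compared with their boundary.

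## 5. Conclusion

We replaced the sufficient shrinking condition of Liers and Pardella by an exact one, and identified the subsets of the boundary that have to be tested. For planar windows with arbitrary source and sink arcs, the condition can be evaluated in time near-linear in $n+k^2$, and the worst-case size after shrinking is $\Theta(k^6)$. With a second grid layer the test is strongly coNP-complete.

We have not implemented the algorithm and make no claim about its practical speed. Two questions remain open. The first is whether shrinking leaves polynomially many vertices on every fixed surface. The second is whether the test is coNP-hard for every minor-closed family of base graphs to which Theorem 5 does not apply.
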